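# A SHORT PROOF OF THE VALUE-DIRECTED REGRET BOUND FOR MODEL-BASED REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Value-directed optimistic exploration weights the uncertainty of a learned dynamics model by the gradient of a value function. Its regret is known to be $\widetilde{\mathcal O}(\beta\sqrt{N\Gamma_N^\star}+\beta^2\Gamma_N)$, where $\beta$ is the calibration multiplier and $\Gamma_N^\star$ and $\Gamma_N$ are the value-weighted and ordinary information gains. The existing proof repeatedly moves returns between the learned and true dynamics with a second-moment simulation bound. We give a proof that needs no simulation bound. We track a single function, the expected future bonus under the learned model. One backward induction shows that it bounds the value error of every policy, and one linear scalar recursion bounds it for the selected policy. The theorem follows for the original algorithm under the original assumptions, with explicit constants.

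## 1 INTRODUCTION

An agent that explores with an uncertainty bonus plans in a learned model but collects data in the true system. Optimism bounds its regret by the bonus it expects in the model, whereas information gain controls the uncertainty along the trajectories it actually follows. A regret analysis has to connect the two.

The VDO-MBRL algorithm of Anonymous (2027) adds a second mismatch. Its bonus uses the gradient of the candidate policy's value in the model, while its guarantee, Theorem 5.1 of that paper, uses the gradient of the true optimal value. The original proof treats the two mismatches in turn. It bounds accumulated second moments of continuation values and solves a quadratic inequality to obtain a simulation bound (Lemmas A.3, A.8 and A.9 there). From this it derives three transfers of auxiliary returns between the models (equations 97, 98 and 104). It then compares gradients and solves another nonlinear inequality, summed over all episodes (equation 108).

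We instead take the expected future bonus *in the model* and evaluate it at the states visited *in the true system*. Each mismatch then inflates this quantity by a factor $1+\mathcal O(1/T)$ per step, where $T$ is the horizon. The additive errors are quadratic in the confidence width or a small fraction of the regret itself. Both mismatches therefore fit into one linear recursion.

**Contributions.** We prove Theorem 5.1 of Anonymous (2027) in full, replacing the chain above by two short lemmas about one episode. No lemma of that paper or of any other RL analysis is assumed. The proof also shows that the coefficient of the correction term in the bonus can be lowered from order $T^3$ to order $T^2$.

## 2 RELATED WORKS

**Optimism with Gaussian transitions.** Kakade et al. (2020) analyze kernelized control through a self-bounding simulation lemma, and Sukhija et al. (2025) analyze mean-model planning with an undirected bonus. The closest work is Anonymous (2027), to which the algorithm, the value-weighted gain and the theorem are due. We know of no other proof of that theorem. We keep its use of Gaussian smoothing and its idea of comparing the model value with the optimal value through the true value of the selected policy. Our summation over episodes is standard and also follows that paper. The new part is the analysis within an episode.

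**Recursions in tabular RL.** Accepting a factor $1+1/T$ per step is a device we take from Azar et al. (2017). Ménard et al. (2021) run such recursions in the empirical model to bound the estimation error of every policy, in the spirit of the policy certificates of Dann et al. (2019). Zanette & Brunskill (2019) relate a bonus computed from estimated values to its counterpart at the optimal value. We adapt these ideas to gradient bonuses. Our one-step comparison of two models is an elementary Gaussian instance of the multiplicative change-of-measure inequalities found, for example, in Foster et al. (2021, Lemma A.11).

## 3 PROBLEM SETTING

We use the setting of Anonymous (2027). States lie in $\mathbb R^d$, actions lie in $\mathcal A$, and $z=(s,a)$. An episode starts at $s_0\sim\rho_0$ and follows

$$s_{t+1}=f^\star(z_t)+\epsilon_t,\qquad a_t\sim\pi_t(\cdot\mid s_t),\qquad t=0,\dots,T-1,$$

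where $\pi$ belongs to a class $\Pi$ of possibly randomized, time-dependent Markov policies. Write $J(\pi,f)=\mathbb E_{\pi,f}\sum_t r(z_t)$ for the return under dynamics $f$. The learner chooses $\pi_n$ from the history $\mathcal F_{n-1}$, visits $z_{n,0},\dots,z_{n,T-1}$, and incurs regret

$$R_N=\sum_{n=1}^N\Delta_n,\qquad \Delta_n=J(\pi^\star,f^\star)-J(\pi_n,f^\star).$$

For bounded $g$, let $\overline g(x)=\mathbb E_\epsilon\, g(x+\epsilon)$. The optimal values are $V_T^\star=0$ and

$$V_t^\star(s)=\sup_a\big\{r(s,a)+\overline V{}^\star_{t+1}(f^\star(s,a))\big\}.$$

As in the original analysis, these functions and the selected policies are taken to be measurable.

### 3.1 ASSUMPTIONS

**Assumption 3.1** (Regularity). *The reward is measurable with values in $[0,R_{\max}]$. The noise vectors are $\mathcal N(0,\sigma^2I)$ with $\sigma>0$, each independent of the past.*

Set $H_t=R_{\max}(T-t)$ and $H=H_0$. Each coordinate of $f^\star$ is modeled by a Gaussian process (GP) with kernel $k$ and noise variance $\sigma^2$. The vectors $\mu_n(z)$ and $\sigma_n(z)$ collect the posterior means and standard deviations after $n$ episodes.

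**Assumption 3.2** (Calibration). *The kernel satisfies $k(z,z)\le\sigma_{\max}$. For the given $\delta\in(0,1)$, the multipliers $1\le\beta_0\le\beta_1\le\cdots$ are such that, with probability at least $1-\delta/3$,*

$$|f_j^\star(z)-\mu_{n,j}(z)|\le\beta_n\sigma_{n,j}(z)\qquad\text{for all }n,j,z.$$

**Assumption 3.3** (Optimal comparator). *The policy $\pi^\star$ lies in $\Pi$ and $J(\pi^\star,f^\star)=\mathbb E V_0^\star(s_0)$.*

The original theorem also assumes that $f^\star$ has bounded RKHS norm. That condition makes calibration achievable, and we need it for nothing else.

### 3.2 BACKGROUND

**Information gain.** Following Srinivas et al. (2012), let

$$\Gamma_N=\sup_{m\le NT}\ \sup_{z_1,\dots,z_m}\ \frac12\sum_{i=1}^m\log\big(1+\sigma^{-2}\operatorname{var}(z_i\mid z_1,\dots,z_{i-1})\big),$$

where $\operatorname{var}$ is the scalar GP posterior variance and inputs may repeat.

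**Value-weighted gain.** With $w^\star_{t+1,j}(z)=|\partial_j\overline V{}^\star_{t+1}(f^\star(z))|$, the realized value-weighted gain is

$$\widehat\Gamma_N^\star=\frac12\sum_{n=1}^N\sum_{t=0}^{T-1}\sum_{j=1}^d\log\Big(1+\sigma^{-2}\big[w^\star_{t+1,j}(z_{n,t})\,\sigma_{n-1,j}(z_{n,t})\big]^2\Big).$$

Its supremum over all input histories $(z_{n,t})$ is $\Gamma_N^\star$.

## 4 VALUE-DIRECTED OPTIMISTIC EXPLORATION

**The bonus.** In episode $n$, define the confidence radii and their normalized squared length by

$$c_n(z)=\beta_{n-1}\sigma_{n-1}(z)\in\mathbb R^d,\qquad \kappa_n(z)=\|c_n(z)\|^2/\sigma^2,$$

where $\|\cdot\|$ is the Euclidean norm. Let $W_{n,t}^\pi\in[0,H_t]$ be the value of $\pi$ for reward $r$ and dynamics $\mu_{n-1}$. For a coefficient $\Lambda\ge0$, set

$$q_{n,t}^\pi(z)=\min\Big\{H_{t+1},\ \sum_{j}c_{n,j}(z)\big|\partial_j\overline W{}^\pi_{n,t+1}(\mu_{n-1}(z))\big|+\frac{H_{t+1}}{\sqrt2}\kappa_n(z)\Big\},$$

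$$b_{n,t}^\pi(z)=\tfrac32\big(q_{n,t}^\pi(z)+\Lambda\min\{\kappa_n(z),1\}\big).\tag{1}$$

**The policy.** The algorithm plays

$$\pi_n\in\arg\max_{\pi\in\Pi}\ \mathbb E_{\pi,\mu_{n-1}}\sum_{t=0}^{T-1}\big(r+b_{n,t}^\pi\big)(z_t).\tag{2}$$

Equations 11 and 15 of Anonymous (2027) are exactly the case $\Lambda=\max\{2R_{\max}T^3,\sigma^2\}$. We require only

$$\Lambda\ge5R_{\max}T(T-1).\tag{3}$$

The original choice satisfies this because $2T^2-5T+5>0$ for all $T$.

## 5 THEORETICAL RESULTS

Define the constants

$$C_1=\sqrt{2dT\Big(\sigma^2+\frac{H^2\sigma_{\max}}{\sigma^2}\Big)},\qquad C_2=2dT\Big(1+\frac{\sigma_{\max}}{\sigma^2}\Big),\qquad K=15T^2(H+\Lambda).$$

**Theorem 5.1** (Value-directed regret). *Let Assumptions 3.1–3.3 hold, and let $\pi_n$ solve equation 2 with $\Lambda$ satisfying equation 3. Fix $N\ge1$ and put $L=\log(3/\delta)$. With probability at least $1-\delta$,*

$$R_N\le14C_1\,\beta_{N-1}\Big(\sqrt{N\widehat\Gamma_N^\star}+L\sqrt{\Gamma_N^\star}\Big)+28KC_2L\,\beta_{N-1}^2\Gamma_N.\tag{4}$$

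*In particular, since $\widehat\Gamma_N^\star\le\Gamma_N^\star$,*

$$R_N=\widetilde{\mathcal O}\Big(\beta_{N-1}\sqrt{N\Gamma_N^\star}+\beta_{N-1}^2\Gamma_N\Big).$$

For the original $\Lambda$, the last display is Theorem 5.1 of Anonymous (2027). The constants are polynomial in the horizon and depend on the kernel only through $\sigma_{\max}$. Taking equality in equation 3 reduces $K$ from order $T^5$ to order $T^4$.

Appendix A proves one lemma on Gaussian smoothing and two routine summation facts. Appendix B contains the argument, which concerns the expected future bonus $B_t^\pi$ in the mean model. Lemma B.1 shows that $B_t^\pi$ bounds the difference between the true and model values of $\pi$. This gives optimism, and it also controls the distance from the model value to $V_t^\star$. Lemma B.2 uses both consequences in a recursion for $\mathbb E_{\pi_n,f^\star}B_t^{\pi_n}(s_t)$.

## 6 CONCLUSION

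The value-directed regret bound follows from the Bellman equation of the bonus and the first two derivatives of a Gaussian average. Comparing the two models one step at a time removes the need to transfer returns between them, and it permits a smaller correction term. Like the original result, ours concerns exact planning with a calibrated GP model and does not cover the ensemble implementations used in practice.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI model.

## A TECHNICAL RESULTS

Throughout the appendices, $\theta=1/(10T)$.

### A.1 GAUSSIAN SMOOTHING

**Lemma A.1** (One-step bounds). *Let $g:\mathbb R^d\to[-M,M]$ be measurable and let $x,e\in\mathbb R^d$. Then $\overline g$ is smooth, $|\partial_j\overline g|\le M/\sigma$, and*

$$|e^\top\nabla\overline g(x)|\le\theta\,\overline{|g|}(x)+\tfrac52TM\,\|e\|^2/\sigma^2.\tag{5}$$

*If also $g\ge0$, then*

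$$\|\nabla^2\overline g\|_{\rm op}\le M/\sigma^2,\tag{6}$$

$$\overline g(x+e)\le(1+\theta)\,\overline g(x)+5TM\min\{\|e\|^2/\sigma^2,1\}.\tag{7}$$

*Proof.* Let $Z=e^\top\epsilon/\sigma^2$, so that $\mathbb EZ^2=\|e\|^2/\sigma^2$. Since $g$ is bounded, we may differentiate the Gaussian density under the integral, which gives

$$e^\top\nabla\overline g(x)=\mathbb E[Zg(x+\epsilon)],\qquad e^\top\nabla^2\overline g(x)\,e=\mathbb E[Z^2g(x+\epsilon)]-\mathbb E[Z^2]\,\overline g(x).$$

With $e$ a coordinate vector, the first identity bounds $|\partial_j\overline g|$ by $M\,\mathbb E|Z|\le M/\sigma$. Combined with $|Z|\le\theta+Z^2/(4\theta)$, it gives equation 5. For $g\ge0$, both terms in the second identity lie in $[0,M\,\mathbb EZ^2]$, which gives equation 6.

Taylor's theorem and equations 5 and 6 now yield

$$\overline g(x+e)\le(1+\theta)\overline g(x)+\big(\tfrac52T+\tfrac12\big)M\|e\|^2/\sigma^2.$$

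This proves equation 7 when $\|e\|\le\sigma$. Otherwise equation 7 follows from $\overline g\le M$. □

### A.2 INFORMATION GAIN AND CONCENTRATION

Define the weighted and squared uncertainty encountered in episode $n$ by

$$X_n=\sum_{t,j}w^\star_{t+1,j}(z_{n,t})\,\sigma_{n-1,j}(z_{n,t}),\qquad Y_n=\sum_{t,j}\sigma^{-2}\sigma_{n-1,j}(z_{n,t})^2.$$

**Lemma A.2** (Pathwise sums). *Every input history satisfies $\sum_{n\le N}X_n^2\le C_1^2\widehat\Gamma_N^\star$ and $\sum_{n\le N}Y_n\le C_2\Gamma_N$.*

*Proof.* We use $y\le(1+y_{\max})\log(1+y)$ for $0\le y\le y_{\max}$.

By Cauchy–Schwarz, $X_n^2\le dT\sigma^2\sum_{t,j}y_{n,t,j}$, where $y_{n,t,j}=\sigma^{-2}[w^\star_{t+1,j}\sigma_{n-1,j}]^2(z_{n,t})$. Lemma A.1 gives $w^\star_{t+1,j}\le H/\sigma$, so we may take $y_{\max}=H^2\sigma_{\max}/\sigma^4$. Summing over $n$ proves the first claim.

For the second, fix $t$ and $j$. Removing observations cannot decrease a posterior variance, so $\sigma_{n-1,j}(z_{n,t})^2\le\operatorname{var}(z_{n,t}\mid z_{1,t},\dots,z_{n-1,t})$. With $y_{\max}=\sigma_{\max}/\sigma^2$, the definition of $\Gamma_N$ gives

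$$\sum_{n\le N}\sigma^{-2}\sigma_{n-1,j}(z_{n,t})^2\le2(1+\sigma_{\max}/\sigma^2)\Gamma_N.$$

Sum over the $dT$ pairs $(t,j)$. □

**Lemma A.3** (Conditional means). *Let $Z_n\in[0,A]$ be $\mathcal F_n$-measurable, with $A$ deterministic, and let $m_n=\mathbb E[Z_n\mid\mathcal F_{n-1}]$. With probability at least $1-e^{-L}$, we have $\sum_{n\le N}m_n\le2\sum_{n\le N}Z_n+2AL$.*

*Proof.* The case $A=0$ is trivial, so rescale to $A=1$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E[e^{-Z_n}\mid\mathcal F_{n-1}]\le e^{-m_n/2}$. Hence $\exp\sum_{n\le N}(m_n/2-Z_n)$ has mean at most one, and Markov's inequality gives the claim. □

## B REGRET ANALYSIS

In Appendices B.1 and B.2, we fix an episode $n$ and a history for which $|f_j^\star-\mu_{n-1,j}|\le c_{n,j}$ everywhere. We drop the episode index, so that $\|f^\star-\mu\|^2/\sigma^2\le\kappa$. Write

$$Pg(z)=\overline g(f^\star(z)),\qquad \widehat Pg(z)=\overline g(\mu(z)),\qquad \pi_th(s)=\mathbb E_{a\sim\pi_t(\cdot\mid s)}h(s,a).$$

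The true value, model value and expected future bonus of a policy $\pi$ vanish at $t=T$ and satisfy

$$V_t^\pi=\pi_t(r+PV_{t+1}^\pi),\qquad W_t^\pi=\pi_t(r+\widehat PW_{t+1}^\pi),\qquad B_t^\pi=\pi_t(b_t^\pi+\widehat PB_{t+1}^\pi).$$

The objective in equation 2 is $\mathbb E(W_0^\pi+B_0^\pi)(s_0)$.

### B.1 THE FUTURE BONUS BOUNDS THE VALUE ERROR

**Lemma B.1** (Pointwise certificate). *For every $\pi\in\Pi$ and every $t$, we have $|V_t^\pi-W_t^\pi|\le B_t^\pi$.*

*Proof.* Drop the superscript and let $D_t=|V_t-W_t|\in[0,H_t]$. Taylor's theorem at $\mu(z)$ and equation 6 bound $|(P-\widehat P)W_{t+1}|$ by the second entry of the minimum defining $q_t$. The first entry also bounds it, since $W_{t+1}\in[0,H_{t+1}]$. Subtracting the Bellman equations therefore gives

$$\begin{aligned}D_t&\le\pi_t\big(q_t+PD_{t+1}\big)\\&\le\pi_t\big(q_t+5TH_{t+1}\min\{\kappa,1\}+(1+\theta)\widehat PD_{t+1}\big)\\&\le\pi_t\big(\tfrac23b_t+(1+\theta)\widehat PD_{t+1}\big).\end{aligned}$$

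The second line uses equation 7, and the third uses $5TH_{t+1}\le\Lambda$ from equation 3. Backward induction yields $D_t\le\frac23(1+\theta)^{T-t}B_t$, and $(1+\theta)^T\le e^{1/10}<\frac32$. □

### B.2 A LINEAR RECURSION ALONG THE TRUE TRAJECTORY

Let $\ell_t(z)=\sum_jc_j(z)\,w^\star_{t+1,j}(z)$.

**Lemma B.2** (One-episode regret). *The regret $\Delta$ of the policy $\pi$ selected by equation 2 satisfies*

$$\Delta\le7\,\mathbb E_{\pi,f^\star}\sum_{t=0}^{T-1}(\ell_t+K\kappa)(z_t).$$

*Proof.* Quantities without a policy superscript refer to $\pi$, and $\mathbb E=\mathbb E_{\pi,f^\star}$. Thus $\mathbb E\,Pg(z_t)=\mathbb E\,g(s_{t+1})$ for every bounded $g$. Put $x_t=\mathbb EB_t(s_t)$.

**Consequences of the certificate.** Lemma B.1 for $\pi^\star$, the choice of $\pi$, and Lemma B.1 for $\pi$ give

$$J(\pi^\star,f^\star)\le\mathbb E(W_0^{\pi^\star}+B_0^{\pi^\star})(s_0)\le\mathbb E(W_0+B_0)(s_0)\le J(\pi,f^\star)+2x_0.$$

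The Bellman equations also give $V_t^\star-V_t\ge\pi_tP(V_{t+1}^\star-V_{t+1})$. Hence $V_t^\star-V_t\ge0$, and its expectation at $s_t$ is nonincreasing in $t$. By Assumption 3.3, that expectation equals $\Delta$ at $t=0$. Since $|W_t-V_t^\star|\le B_t+(V_t^\star-V_t)$ by Lemma B.1, we have shown

$$\Delta\le2x_0,\qquad \mathbb E|W_t-V_t^\star|(s_t)\le x_t+\Delta.\tag{8}$$

**Bounding the bonus.** Fix $t$ and $z$, and suppress the argument $z$. Choose $e_j=\pm c_j$ with the sign of $\partial_j\overline W_{t+1}(\mu)$, so that $\|e\|^2/\sigma^2=\kappa$. The gradient term in $q_t$ is then

$$\begin{aligned}e^\top\nabla\overline W_{t+1}(\mu)&\le e^\top\nabla\overline W_{t+1}(f^\star)+H\kappa\\&\le\ell_t+e^\top\nabla\big(\overline W_{t+1}-\overline V{}^\star_{t+1}\big)(f^\star)+H\kappa\\&\le\ell_t+\theta P|W_{t+1}-V_{t+1}^\star|+\big(\tfrac52T+1\big)H\kappa.\end{aligned}$$

The three lines use equation 6, the definition of $\ell_t$, and equation 5, respectively. Let $M=\frac32T(H+\Lambda)$. Since $\frac52T+1+\frac1{\sqrt2}\le5T$ and $\frac32(5TH+\Lambda)\le5TM$, equation 1 gives

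$$b_t\le\tfrac32\ell_t+\tfrac32\theta P|W_{t+1}-V_{t+1}^\star|+5TM\kappa.\tag{9}$$

**The recursion.** Every bonus is at most $\frac32(H+\Lambda)$, so $0\le B_{t+1}\le M$. Equation 7 then gives

$$\widehat PB_{t+1}\le(1+\theta)PB_{t+1}+5TM\kappa.\tag{10}$$

Add equations 9 and 10, take expectations at $z_t$, and apply equation 8. Using $\theta=1/(10T)$ and $K=10TM$, we obtain

$$x_t\le\Big(1+\frac1{4T}\Big)x_{t+1}+\frac{3\Delta}{20T}+\frac32\,\mathbb E(\ell_t+K\kappa)(z_t),\qquad x_T=0.$$

Since $(1+\frac1{4T})^T\le\exp(1/4)<\frac43$, unrolling gives

$$\Delta\le2x_0\le\frac25\Delta+4\,\mathbb E\sum_{t=0}^{T-1}(\ell_t+K\kappa)(z_t).$$

Rearranging proves the claim with constant $20/3<7$. □

### B.3 REGRET BOUND

*Proof of Theorem 5.1.* Write $\beta=\beta_{N-1}$. On the calibration event, Lemma B.2 applies to every episode. Because $\beta_{n-1}\le\beta$,

$$R_N\le7\beta\sum_{n=1}^N\mathbb E[X_n\mid\mathcal F_{n-1}]+7K\beta^2\sum_{n=1}^N\mathbb E[Y_n\mid\mathcal F_{n-1}].\tag{11}$$

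Whether or not calibration holds, Lemma A.2 and Cauchy–Schwarz give

$$X_n\le C_1\sqrt{\Gamma_N^\star},\qquad \sum_{n=1}^NX_n\le C_1\sqrt{N\widehat\Gamma_N^\star},\qquad Y_n\le\sum_{i=1}^NY_i\le C_2\Gamma_N.$$

The quantities $\Gamma_N^\star$ and $\Gamma_N$ are deterministic, so Lemma A.3 applies to both sequences. Each of the bounds

$$\sum_{n=1}^N\mathbb E[X_n\mid\mathcal F_{n-1}]\le2C_1\Big(\sqrt{N\widehat\Gamma_N^\star}+L\sqrt{\Gamma_N^\star}\Big),\qquad \sum_{n=1}^N\mathbb E[Y_n\mid\mathcal F_{n-1}]\le2(1+L)C_2\Gamma_N$$

fails with probability at most $e^{-L}=\delta/3$. They therefore hold together with calibration with probability at least $1-\delta$. Substituting them into equation 11 and using $L\ge1$ proves equation 4. □
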